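# The Number of Constraints Needed for Multidimensional Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic regression on $n$ points in $d$-dimensional space can have $\Theta(n^2)$ order constraints. Stout's rendezvous dag uses auxiliary variables to replace them by $O(n\log^{d-1}n)$. This paper determines, as a function of $d$, how far any such reformulation can go. We allow arbitrary auxiliary variables, free linear equations, and arbitrary convex constraints on a bounded number of affine forms. For $4\le d\le\lg n$ the worst-case number of constraints is $n\,(2\lg n/d)^{\Theta(d)}$, so divide-and-conquer is optimal up to the constant in the exponent. It is $n^{2-\Omega(1)}$ when $d=O(\log n)$, and $n^{2-o(1)}$ when $d/\log n\to\infty$. The last bound holds for binary independent variables, and even for relaxations which tolerate violations of 0.99 in a function with range $[0,1]$.

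**Keywords:** isotonic regression, multidimensional ordering, rendezvous graph, extended formulation, convex programming, lower bound

## 1 Introduction

Let $V$ be a set of $n$ points in $\mathbb R^d$. For distinct $u,v\in V$ write $u\prec v$ iff $u_i\le v_i$ for every $i$. A function $g:V\to\mathbb R$ is *isotonic* iff $g(u)\le g(v)$ for all such pairs. Isotonic regression asks for the isotonic function nearest to given data in a weighted $L_p$ norm. The objective has only $n$ terms, but the feasible region can have $\Theta(n^2)$ facets.

Stout [18] avoids this by embedding $V$ in a larger directed acyclic graph (dag) which induces the same ordering. Each new vertex is an auxiliary variable and each edge is an inequality. For fixed $d$ his condensed rendezvous dag has $O(n\log^{d-1}n)$ edges. He proves that no embedding does better for $d=2$, and leaves larger $d$ open.

The benefit shrinks quickly as $d$ grows, and one might blame the restriction to dags. A solver does not care whether its constraints are edges, and other constraints can be far more economical. The Appendix gives orders for which every embedding has $\Omega(n^2/\log n)$ edges although $O(n\log^4n)$ linear inequalities suffice. We show that the dependence on $d$ nonetheless persists for a very broad class of formulations.

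A *program* on $V$, of *size* $N$ and *arity* $k$, consists of auxiliary real variables $z$, any number of linear equations in $(g,z)$, and constraints

$$\phi_i(g,z)\in C_i,\qquad i=1,\dots,N,$$

where $\phi_i$ is an affine map into $\mathbb R^k$ and $C_i\subseteq\mathbb R^k$ is convex. Linear inequalities have arity 1. Exponential cones and power cones have arity 3, and a second-order cone of dimension $j$ splits into $O(j)$ constraints of arity 3. Semidefinite blocks of bounded order have bounded arity. The coefficients and the sets $C_i$ are unrestricted.

The program *admits* $g$ iff it is satisfied by $(g,z)$ for some $z$. It *describes* $V$ iff it admits exactly the isotonic functions. Let $S_k(n,d)$ be the least $N$ such that every set of $n$ points in $\mathbb R^d$ is described by a program of arity $k$ and size at most $N$. For every fixed $k$ we prove:

- $S_k(n,d)=\Omega\big(n(\log n/\log\log n)^{\lfloor d/2\rfloor-1}\big)$ for fixed $d\ge4$;
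- $S_k(n,d)=n\,(2\lg n/d)^{\Theta(d)}$ for $4\le d\le\lg n$;
- $n^{2-O(1/\sqrt{\log c})}\le S_k(n,\lfloor c\lg n\rfloor)\le n^{2-\Omega(1/c^3)}$ for large constants $c$.

Thus the exponent of the logarithm must grow linearly with the dimension. A polynomial saving over listing all comparable pairs is always possible in dimension $O(\log n)$, and is impossible in the worst case once $d/\log n\to\infty$. The bounds are unconditional. They do not give the exact exponent for fixed $d$, so they do not settle Stout's question in its sharpest form.

Section 3 gives the upper bounds. Sections 4 and 5 give the lower bounds, by two unrelated arguments, and Section 6 discusses what remains open.

## 2 Background

Previous lower bounds for multidimensional ordering concern embeddings. Stout's is $\Omega(n\log n)$. Chazelle's bound for off-line range searching [7] implies $\Omega(n(\log n/\log\log n)^{\lfloor d/2\rfloor-1})$ for fixed $d$. Berman et al. [3] obtain $\Omega(n\log^dn)$ when comparable points must be joined by paths of length 2, and $\Omega(n\log^{\lceil(d-1)/j\rceil}n)$ for paths of length $j\ge3$. These arguments follow paths in the dag, and by the Appendix such bounds need not carry over to programs.

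Call an order *bipartite* if its elements are divided into *sources* and *sinks* and every comparable pair is a source below a sink. These pairs are its *edges*. Replacing $g$ by $1-g$ on the sinks turns the isotonic functions into $[0,1]$ into the stable set polytope of the graph. For linear programs describing such polytopes, with no restriction on dimension, Aprile et al. [1] prove an upper bound of $O(n^2/\log n)$ and a worst-case lower bound of $\Omega(n\log n)$. Work on products of small nonlinear cones, such as [16], has mainly addressed whether a description exists at all.

Section 5 applies to a weaker notion than description. For $0\le\eta<1$, a program is an *$\eta$-relaxation* of $V$ iff it admits every $\{0,1\}$-valued isotonic function, and every function it admits satisfies $g(u)\le g(v)+\eta$ whenever $u\prec v$. A description is a 0-relaxation. At the other extreme, the $n$ constraints $g(v)\in[0,1]$ achieve $\eta=1$.

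A $\{0,1\}$-valued isotonic function on a subset of $V$ extends to one on $V$. Hence a relaxation of $V$ is also a relaxation of each subset, with the other values treated as auxiliary.

Both lower bounds start from the following version of Yannakakis's factorization theorem [20]. Versions for cones and for relaxations appear in [11] and [4].

**Lemma 1** *Let $E\ne\emptyset$ be the set of comparable pairs of $V$, and let $\mathcal I$ be the set of $\{0,1\}$-valued isotonic functions. If $V$ has an $\eta$-relaxation of size $N$ and arity $k$, then there are nonnegative $E\times\mathcal I$ matrices $M_1,\dots,M_N$, each of rank at most $k+1$, such that*

$$g(v)-g(u)+\eta=\sum_{i=1}^NM_i(e,g)\qquad\text{for all }e=(u,v)\in E,\ g\in\mathcal I .$$

**Proof:** For each $g\in\mathcal I$ choose a solution $(g,z_g)$. Replace $C_i$ by the convex hull $C_i'$ of the finitely many points $\phi_i(g,z_g)$. The solution set becomes a polyhedron which contains the chosen solutions and lies inside the original solution set.

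Fix $e=(u,v)$. The affine function $g(v)-g(u)+\eta$ is nonnegative on this polyhedron. By Farkas' lemma it equals, modulo the equations, a nonnegative constant plus $\sum_i\psi_{i,e}(\phi_i(g,z))$, where $\psi_{i,e}$ is affine and nonnegative on $C_i'$. It is not constant on $\mathcal I$, so $N\ge1$ and the constant can be absorbed into $\psi_{1,e}$.

Set $M_i(e,g)=\psi_{i,e}(\phi_i(g,z_g))$. The rank bound holds because the affine functions on $\mathbb R^k$ form a space of dimension $k+1$. □

## 3 Small Descriptions

The upper bounds are adaptations of known methods. The first is Bentley's divide-and-conquer [2], which also underlies the rendezvous dag. The second uses the unbalanced cuts of Impagliazzo et al. [12]; Chan [5] gives a sharper analysis for the related reporting problem.

A *subproblem* $(A,B,j)$ consists of $A,B\subseteq V$ such that $a_i\le b_i$ for all $a\in A$, $b\in B$ and $i>j$. Its task is to enforce $g(a)\le g(b)$ whenever this also holds for $i\le j$. We start with $(V,V,d)$, and discard a subproblem if $A$ or $B$ is empty.

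If $j=0$, introduce one variable $z$ and the $|A|+|B|$ inequalities $g(a)\le z$ and $z\le g(b)$. Otherwise sort the disjoint union of $A$ and $B$ by coordinate $j$, putting elements of $A$ first among ties. Cut the list into a left part $A_1\cup B_1$ and a right part $A_2\cup B_2$. The task is then accomplished by

$$(A_1,B_1,j),\qquad(A_2,B_2,j),\qquad(A_1,B_2,j-1).$$

**Proposition 2** *$S_1(n,d)\le2n\binom{\lceil\lg 2n\rceil+d}{d}$. For $d\le\lg n$ this is $n\,(2\lg n/d)^{O(d)}$.*

**Proof:** Always cut in the middle. An entry of the list goes to one of the two halves, and possibly also to the third subproblem. By induction and Pascal's rule, an entry of a list of length at most $2^h$ occurs in at most $\binom{h+j}{j}$ inequalities. The first list has $2n$ entries. The last claim follows from $\binom{h+d}{d}\le(e(h+d)/d)^d$. □

**Proposition 3** *For every $c\ge1$ and all sufficiently large $n$, if $d\le c\lg n$ then $S_1(n,d)\le n^{2-\Omega(1/c^3)}$.*

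**Proof:** Let $\delta=1/(192c)$, $\epsilon=\delta^3/12$ and $\kappa=2\delta^4$, and assume $n^{-1/2}\le\delta^4/2$. When $|A||B|\le n^{3/2}$, stop and list the required pairs. Otherwise $|A|,|B|>\sqrt n$, so there is a cut for which $x=|A_2|/|A|$ and $y=|B_1|/|B|$ differ by at most $n^{-1/2}$. Let $w=\max\{x,y\}$. The three subproblems receive the fractions

$$p_1=(1-x)y,\qquad p_2=x(1-y),\qquad p_3=(1-x)(1-y)$$

of $A\times B$.

For $p\in[0,1]$ we have $p^{1-\epsilon}\le p+\epsilon(1-p)$ by concavity. We also have $p^{1-\epsilon}-p\le\epsilon p^{3/4}\ln(1/p)\le2\epsilon\sqrt p$. Since $p_1,p_2\le w$ and $1-p_3\le2w$,

$$\sum_ip_i^{1-\epsilon}\le1-xy+\tfrac12\delta^3\sqrt w\le1-\tfrac12w^2+\delta^4 .$$

The last step uses $xy\ge w^2-n^{-1/2}$ and $\delta^3\sqrt w\le w^2+\delta^4$. As $p_3\ge(1-w)^2$,

$$p_1^{1-\epsilon}+p_2^{1-\epsilon}+(1-\kappa)p_3^{1-\epsilon}\le1+\delta^4-\kappa\big(w^2+(1-w)^2\big)\le1 .$$

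Thus the sum of $(|A||B|)^{1-\epsilon}(1-\kappa)^{-j}$ over the current subproblems never increases. Initially it is at most $n^{2-2\epsilon}2^{2\kappa d}\le n^{2-7\epsilon/4}$. The stopped subproblems therefore contain at most $n^{3\epsilon/2}n^{2-7\epsilon/4}=n^{2-\epsilon/4}$ pairs.

Every other final subproblem has $j=0$ and uses at most $2|A||B|/\sqrt n$ inequalities. Their sets $A\times B$ are disjoint, so together they use at most $2n^{3/2}$. □

## 4 Dimension at Most lg *n*

**Theorem 4** *Fix $k\ge1$. For all sufficiently large $n$:*

*a) for fixed $d\ge4$, $\ S_k(n,d)=\Omega\big(n(\log n/\log\log n)^{\lfloor d/2\rfloor-1}\big)$, where the implied constant depends on $k$ and $d$;*

*b) for $4\le d\le\lg n$, $\ S_k(n,d)=n\,(2\lg n/d)^{\Theta(d)}$, where the implied constants depend only on $k$.*

We first show that auxiliary variables are of essentially no use for a bipartite order without short cycles. We then construct such orders, with many edges, in few dimensions.

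The first step is a fooling set argument. A fooling set containing every edge was found in [1] for 3-regular graphs without 4-cycles; here the degrees are unrestricted. The rank estimate at the end is from [10].

**Lemma 5** *Suppose a bipartite order has edge set $E$ and no cycle of length at most 12. Then every program of arity $k$ describing it has size at least $|E|/(k+1)^2$.*

**Proof:** Any two vertices are joined by at most one path of length at most 6. Fix an arbitrary linear order $<$ on the sources.

Let $e=(a,b)$ be an edge. A *route* is a path of length at most 6 which starts at $a$ and does not use $e$. Write $a=a_0,a_1,a_2,a_3$ for the sources along a route, as far as it goes. The following sources, and no others, are *open*:

- $a_0$;
- each $a_1$ with $a_1<a_0$;
- each $a_2$ whose route has $a_1<a_0$ and $a_1<a_2$.

Let $Y$ be the set of sinks, other than $b$, adjacent to an open source. Let $g_e$ be 0 at $a$, on $Y$, and on all neighbors of $Y$, and let it be 1 elsewhere. It is isotonic. Say that $g_e$ *cuts* an edge if it is 0 at the source and 1 at the sink. Then $g_e$ cuts $e$.

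Suppose $g_e$ cuts another edge $e'=(a',b')$. If $a'$ were open then $b'=b$, so $a'\ne a$, and $a,b,a'$ would be a second short path from $a$ to $a'$. Hence $a'$ is not open, and it shares a neighbor $y\ne b$ with an open source. Append $y,a'$ to the route of that source, cancelling the backtrack if $y$ is the last sink on it. This gives a route to $a'$ on which all earlier sources are open. So one of the following holds:

- $a'=a_1$ and $a_0<a_1$;
- $a'=a_2$ and $a_0>a_1>a_2$;
- $a'=a_3$ and $a_1<a_2$.

None of these can hold for both a path and its reversal. The short path between $a$ and $a'$ is unique, so $g_{e'}$ does not cut $e$.

Now apply Lemma 1 with $\eta=0$, and let $E_i=\{e:M_i(e,g_e)>0\}$. These sets cover $E$. For $e\ne e'$ we have shown that $M_i(e,g_{e'})M_i(e',g_e)=0$. The $E_i\times E_i$ matrix of these products is therefore diagonal and nonsingular. It is the entrywise product of two matrices of rank at most $k+1$, so $|E_i|\le(k+1)^2$. □

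The orders are incidences between points and boxes of equal volume but different shapes, as in Chazelle's range searching bound [6].

**Lemma 6** *Let $\Sigma$ be a set of $\Delta\ge2$ vectors of $t$ nonnegative integers, each with sum $h$, and with pairwise $L_1$ distances at least $2\delta$. Let $q$ be an integer with $q^\delta\ge10\Delta^{11}$. For every $n\ge2\Delta q^h$ there are $n$ points in $\mathbb R^{2t}$ whose order is bipartite, has no cycle of length at most 12, and has at least $n\Delta/8$ edges.*

**Proof:** For each *shape* $s\in\Sigma$, divide $[0,1]^t$ into $q^h$ congruent boxes with sides $q^{-s_1},\dots,q^{-s_t}$. This gives $P=\Delta q^h$ boxes. Choose $P$ points independently and uniformly. With probability 1 they are distinct and each lies in exactly one box of each shape. Two points share a box of shape $s$ iff, for every $i$, their $i^{\text{th}}$ coordinates agree in the first $s_i$ digits in base $q$.

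A cycle of length $2j$ in the incidence graph is specified by $j$ distinct points and $j$ shapes, with consecutive shapes distinct. A digit position used by $i<j$ of the shapes imposes $i$ independent equalities on the points. A position used by all of them imposes $j-1$, and there are at most $h-\delta$ such positions. So the cycle is present with probability at most $q^{-(j-1)h-\delta}$. For $2\le j\le6$ the expected number of these cycles is at most

$$P^j\Delta^jq^{-(j-1)h-\delta}=P\Delta^{2j-1}q^{-\delta}\le P/10 .$$

Take an outcome with at most $P/2$ short cycles and delete a point from each. What remains has at most $2P$ vertices and at least $P\Delta/2$ edges. Place $\lfloor n/2P\rfloor\ge n/4P$ translated copies far apart, and add points lying in no box until there are $n$ objects.

Finally, map a point $p$ to $(p,-p)$, and a box with lower corner $l$ and upper corner $u$ to $(u,-l)$. Under this map $\prec$ is proper containment. No box contains another, since they have equal volume, so the order is exactly the incidence graph. □

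**Proof of Theorem 4:** For a), let $t=\lfloor d/2\rfloor$. Let the first $t-1$ entries of a shape range over $\{0,\dots,\lambda-1\}$, and choose the last to make the sum $h=t\lambda$. Use $\Delta=\lambda^{t-1}$, $\delta=1$ and $q=10\Delta^{11}$. Then $\lg(2\Delta q^h)=O(\lambda\log\lambda)$, so Lemma 6 applies with $\lambda=\Theta(\log n/\log\log n)$. Lemma 5 gives the bound.

The upper bound in b) is Proposition 2. For bounded $d$ the lower bound follows from a), so assume $d$ exceeds a large constant depending on $k$. Let

$$\delta=\Big\lfloor\frac d{13\cdot32^2}\Big\rfloor,\qquad\lambda=\Big\lfloor\sqrt{\frac{\lg n}{13\delta}}\Big\rfloor\ge16\sqrt{\frac{\lg n}d}\ge16 .$$

Greedily choose words in $\{0,\dots,\lambda-1\}^{4\delta}$ with pairwise Hamming distance at least $2\delta$. Each choice excludes at most $2^{4\delta}\lambda^{2\delta}$ words, so we can choose $\Delta=\lambda^\delta$ of them. Append an entry to each to make its sum $h=4\delta\lambda$, and let $q=\lambda^{12}$. Then $q^\delta=\Delta^{12}\ge10\Delta^{11}$. Since $\lg\lambda\le\lambda/4$,

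$$\lg(2\Delta q^h)=1+\delta\lg\lambda+48\delta\lambda\lg\lambda\le13\delta\lambda^2\le\lg n .$$

Lemma 6 now gives points in dimension $8\delta+2\le d$. By Lemma 5 they require size at least

$$\frac{n}{8(k+1)^2}\Big(\frac{256\lg n}d\Big)^{\delta/2}=n\,(2\lg n/d)^{\Omega(d)}.\qquad\square$$

## 5 Dimension Beyond lg *n*

A graph with no cycle of length at most 12 has $O(n^{7/6})$ edges, so Lemma 5 cannot give a nearly quadratic bound. It uses only the locations of the zeros in Lemma 1. Here we use the fact that the nonzero entries must also sum to the correct values.

**Theorem 7** *Fix $k\ge1$ and $0\le\eta<1$. There is a constant $C$ with the following property. For every $c\ge C$ and all sufficiently large $n$, there are $n$ points in $\{0,1\}^{\lfloor c\lg n\rfloor}$ for which every $\eta$-relaxation of arity $k$ has size at least $n^{2-C/\sqrt{\lg c}}$. In particular, if $d/\log n\to\infty$ then $S_k(n,d)=n^{2-o(1)}$.*

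Section 5.1 constructs the points. Section 5.2 proves a lemma about random subspaces, and Section 5.3 derives the bound.

Choose a prime $q\ge7$ with $\eta\le1-5/q$. We may increase $\eta$ so that equality holds. The construction has integer parameters $\rho\ge200$ and $w\ge1$, from which we define

$$r=(k+3)\rho,\qquad \ell=3r,\qquad m=r^2w,\qquad D=16m,\qquad \nu=q^{m\rho}.$$

There will be $\nu$ sources and $\nu$ sinks. A factor $q^{O(m)}$ equals $\nu^{O(1/\rho)}$, and is a loss we can afford.

### 5.1 The Points

Let $X=\mathbb F_q^{2D}$ with the standard bilinear form, and let $K=|X|=q^{2D}$. A *frame* is a linearly independent tuple $a=(x_1,\dots,x_\ell)$ in $X$. Write $\langle a\rangle$ for its span, and $\operatorname{aff}(a)$ for the combinations whose coefficients sum to 1. Frames $a=(x_i)$ and $b=(y_j)$ are *linked* iff $x_i\cdot y_j=1$ for all $i,j$. In that case

$$x\cdot y=1\qquad\text{for all }x\in\operatorname{aff}(a),\ y\in\operatorname{aff}(b).\tag{1}$$

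A frame is *heavy* for $Z\subseteq X$ iff $\langle a\rangle\cap Z$ contains $r$ linearly independent vectors. A family of frames is *dispersed* iff, for every $Z$ with $|Z|\le q^{-2m}|X|$, fewer than $K$ of its members are heavy for $Z$.

**Lemma 8** *There are dispersed families $A$ and $B$, each consisting of $\nu$ distinct frames, and a set $E\subseteq A\times B$ of at least $\frac14\nu^2q^{-288m}$ linked pairs, such that the bipartite order $(A,B,E)$ is realized by points in $\{0,1\}^{d}$ with $d=192\,wr\,q^{r^2}$.*

**Proof:** Choose all $2\nu$ frames independently and uniformly. A uniform $\ell$-tuple is a frame with probability at least $1/2$. For a uniform tuple, any $r$ combinations with independent coefficient vectors are independent and uniform in $X$. Thus a random frame is heavy for a given $Z$ with probability at most $2q^{\ell r}q^{-2mr}\le q^{-mr}\le1/\nu$.

It follows that $K$ members of $A$ are heavy for $Z$ with probability at most $1/K!$. There are at most $2^K$ sets $Z$, so $A$ fails to be dispersed with probability at most $2^K/K!\le1/K$. It contains a repeated frame with probability at most $\nu^2q^{-2D\ell}\le1/K$. The same bounds hold for $B$.

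A uniform tuple satisfies the $\ell^2$ linking equations with a fixed frame with probability $q^{-\ell^2}$. Given that it does, its vectors are uniform in an affine space of dimension $2D-\ell$, and are linearly independent with probability at least $1/2$. The expected fraction of linked pairs is therefore at least $q^{-\ell^2}/2$. Since $\ell^2\le9m$, we have $4/K\le q^{-\ell^2}/4$. So some outcome has dispersed families without repetitions and at least $\frac14\nu^2q^{-\ell^2}$ linked pairs.

To reduce the dimension we fix partial inner products, a device used by Chen and Williams [8]. Divide the $2D$ coordinates of $X$ into $t=32w$ blocks of length $r^2$, and write $x^{(s)}$ for block $s$ of $x$. A linked pair determines matrices $G_s=(x_i^{(s)}\cdot y_j^{(s)})_{i,j}$, $1\le s\le t$, whose sum is the all-ones matrix. There are $q^{\ell^2(t-1)}$ possible sequences. Fix the most common one and let $E$ be the pairs having it. As $\ell^2t=288m$, the set $E$ has the claimed size.

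Use two binary coordinates for each triple $(s,i,u)$ with $s\le t$, $i\le\ell$ and $u\in\mathbb F_q^{r^2}$.

- For a source $(x_i)$, the first is 1 iff $x_i^{(s)}=u$, and the second is 0.
- For a sink $(y_j)$, the first is 1 iff $u\cdot y_j^{(s)}=G_s(i,j)$ for all $j$, and the second is 1 iff $y_i^{(s)}=u$.

A source is below a sink iff the pair is in $E$. The first coordinates make distinct sources incomparable. The second make distinct sinks incomparable and prevent a sink from being below a source. The dimension is $2t\ell q^{r^2}$. □

Let $U$ be a uniformly random $D$-dimensional subspace of $X$, so that $U^\perp$ is also uniform. For $a\in A$ and $b\in B$ define

$$g_U(a)=1\iff\operatorname{aff}(a)\cap U\ne\emptyset,\qquad g_U(b)=0\iff\operatorname{aff}(b)\cap U^\perp\ne\emptyset,$$

with values in $\{0,1\}$. By (1), no edge has $g_U(a)=1$ and $g_U(b)=0$. Hence $g_U$ is isotonic.

### 5.2 Random Subspaces

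A nonzero vector lies in $U$ with probability $1/(q^D+1)$. Thus for every frame $a$, the nonnegative quantity

$$h(a,U)=(q^D+1)\,\frac{|\langle a\rangle\cap U|-1}{q^\ell-1}$$

has mean 1. Its average over many dispersed frames can be much larger than 1, but we show that it is almost never much smaller. Intersections of subspaces are a known source of hardness in communication complexity [17, 19]. Separating a structured part and bounding a high moment of the rest is in the spirit of [14]. The proof below uses no results from these papers.

**Lemma 9** *Let $F$ consist of $H=q^\ell K$ members of a dispersed family. Then*

$$\Pr_U\Big[\frac1H\sum_{a\in F}h(a,U)<1-\frac1q\Big]\le3q^{-2mr}.$$

**Proof:** Let $\sigma$ be the distribution of a uniform nonzero vector of $\langle a\rangle$, where $a$ is uniform in $F$. Let $f_0=q^{2D}\sigma$, a function of mean 1 on $X$. Let $Z=\{x:f_0(x)>q^{2m}\}$, and let $f$ be $f_0$ with its values on $Z$ replaced by 0. Then

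$$\frac1H\sum_{a\in F}h(a,U)=(q^D+1)\,\sigma(U)\ge\mathbb E_{x\in U}f(x).\tag{2}$$

By Markov's inequality $|Z|\le q^{-2m}|X|$, so fewer than $K$ frames of $F$ are heavy for $Z$. For each of the others, $\langle a\rangle\cap Z$ lies in a subspace of dimension $r-1$. Hence $\sigma(Z)\le q^{-\ell}+q^{r-1-\ell}$.

Put $\omega=e^{2\pi i/q}$ and $\hat f(\xi)=\mathbb E_xf(x)\omega^{-\xi\cdot x}$. These coefficients are real since $f$ is even. The average of a character over $\langle a\rangle\setminus\{0\}$ is either 1 or $-1/(q^\ell-1)$, so $\hat f_0\ge-2q^{-\ell}$. Also $|\hat f-\hat f_0|\le\sigma(Z)$. Since $\ell=3r$,

$$\hat f(0)\ge1-q^{-2r},\qquad\hat f(\xi)\ge-q^{-2r}\ \text{ for all }\xi.\tag{3}$$

Let $\Lambda=\{\xi:|\hat f(\xi)|>q^{-4m}\}$, which contains 0, and let $\varphi(x)=\sum_{\xi\notin\Lambda}\hat f(\xi)\omega^{\xi\cdot x}$. The function $\varphi$ is real, and

$$\mathbb E_{x\in U}f(x)=\sum_{\xi\in\Lambda\cap U^\perp}\hat f(\xi)+\mathbb E_{x\in U}\varphi(x).\tag{4}$$

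Parseval's identity gives $\sum\hat f(\xi)^2=\mathbb Ef^2\le q^{2m}$. Therefore $|\Lambda|\le q^{10m}$ and $\sum_{\xi\in\Lambda}|\hat f(\xi)|\le q^{6m}$. Together with the Cauchy–Schwarz inequality this yields

$$\max|\varphi|\le2q^{6m},\qquad\max|\hat\varphi|\le q^{-4m},\qquad\sum_\xi|\hat\varphi(\xi)|\le q^{D+m}.\tag{5}$$

*The first term of (4).* Any $r$ independent vectors all lie in $U^\perp$ with probability at most $q^{-Dr}$. So $\Lambda\cap U^\perp$ contains $r$ independent vectors with probability at most $|\Lambda|^rq^{-Dr}\le q^{-6mr}$. Otherwise it has at most $q^{r-1}$ elements, and by (3) the first term is at least $1-q^{-2}$.

*The second term of (4).* Let $T:\mathbb F_q^D\to X$ be a uniformly random linear map, and let $Y=\mathbb E_v\varphi(Tv)$. Then

$$\mathbb E_TY^{2r}=\mathbb E_{v_1,\dots,v_{2r}}\ \mathbb E_T\prod_i\varphi(Tv_i).$$

Let $J$ be the set of indices $i$ for which $v_i$ is in the span of $v_1,\dots,v_{i-1}$. A given set $J$ of size $j$ occurs with probability at most $q^{(2r-D)j}$.

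Suppose $j\le r$. For fixed $v_i$, expanding in characters gives

$$\mathbb E_T\prod_i\varphi(Tv_i)=\sum_{\xi_1,\dots,\xi_{2r}:\ \sum_i\xi_iv_i^{\mathsf T}=0}\ \prod_i\hat\varphi(\xi_i).$$

The $v_i$ with $i\notin J$ are linearly independent, so the $\xi_i$ with $i\in J$ determine all the others. By (5), the contribution of $J$ is at most

$$q^{(2r-D)j}\,q^{(D+m)j}\,q^{-4m(2r-j)}\le q^{(2r-3m)r}.$$

If $j>r$, the first bound in (5) shows that the contribution is at most

$$q^{(2r-D)r}(2q^{6m})^{2r}=(4q^{2r-4m})^r\le q^{(2r-3m)r}.$$

Summing over $J$ gives $\mathbb E_TY^{2r}\le4^rq^{(2r-3m)r}$. The map $T$ is injective with probability at least $1/2$, and conditional on this its image is distributed as $U$. By Markov's inequality and $m\ge2r+5$,

$$\Pr_U\big[\,|\mathbb E_{x\in U}\varphi(x)|>q^{-2}\,\big]\le2\cdot4^rq^{(2r+4-3m)r}\le2q^{-2mr}.$$

Outside the two exceptional events, (4) is at least $1-2q^{-2}\ge1-1/q$. The lemma follows from (2). □

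### 5.3 The Lower Bound

We compare the two sides of Lemma 1 using signed weights. This is the method of hyperplane separation [15] and of the smooth rectangle bound [13], extended here from terms of rank 1 to terms of bounded rank.

**Proof of Theorem 7:** Take the order of Lemma 8 and an $\eta$-relaxation of it with size $N$ and arity $k$. For an edge $e=(a,b)$ define

$$M(e,U)=g_U(b)-g_U(a),\qquad W(e,U)=1-\frac1q-h(a,U)-h(b,U^\perp).$$

Note that $W\le1$ and $\mathbb E_UW(e,U)=-(1+1/q)$.

*The total weight is large.* $M(e,U)$ is 1 if $\operatorname{aff}(a)$ misses $U$ and $\operatorname{aff}(b)$ misses $U^\perp$, and is 0 otherwise. Hence $\mathbb E_UM\ge1-2q^{\ell-D}$.

Every vector of $\langle a\rangle$ whose coefficients have nonzero sum is a multiple of a vector in $\operatorname{aff}(a)$. So when $M=1$, only the $q^{\ell-1}-1$ nonzero vectors with coefficient sum 0 can contribute to $h(a,U)$. Thus

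$$\mathbb E_U[M\,h(a,U)]\le\frac{q^{\ell-1}-1}{q^\ell-1}\le\frac1q,$$

and likewise for $b$. With $\eta=1-5/q$ we obtain, for every edge,

$$\mathbb E_U[(M+\eta)W]\ge1-\frac3q-2q^{\ell-D}-\Big(1-\frac5q\Big)\Big(1+\frac1q\Big)\ge\frac1q.\tag{6}$$

*Each constraint accounts for little of it.* Fix one matrix $M_i$ from Lemma 1. Its entries lie in $[0,2]$, so

$$\sum_eM_i(e,g_U)W(e,U)=\int_0^2\ \sum_{e:\,M_i(e,g_U)>s}W(e,U)\ ds.\tag{7}$$

Since $M_i$ has rank at most $k+1$, the edges can be represented by points of $\mathbb R^{k+1}$ so that every set $\{e:M_i(e,g_U)>s\}$ is cut out by a halfspace. Halfspaces cut at most $2|E|^{k+1}$ distinct subsets from $|E|$ points of $\mathbb R^{k+1}$ [9]. So at most this many sets occur as $U$ and $s$ vary.

Any set of at least $H^2$ edges has at least $H$ distinct sources or at least $H$ distinct sinks. Each of the sets above can therefore be partitioned into a remainder of fewer than $H^2$ edges and *parts* of exactly $H$ edges, where each part has distinct sources or distinct sinks. Fix one such partition for each set. There are at most $2|E|^{k+2}$ parts in all, and their list does not depend on $U$.

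Apply Lemma 9 to the sources of a part and $U$, or to its sinks and $U^\perp$. Since $h\ge0$, the sum of $W$ over the part is positive with probability at most $3q^{-2mr}=3\nu^{-2(k+3)}$. If no part has a positive sum then (7) is at most $2H^2$, and in any case it is at most $2|E|$. As $|E|\le\nu^2$,

$$\mathbb E_U\sum_eM_i(e,g_U)W(e,U)\le2H^2+12\le3q^{65m}.\tag{8}$$

Sum (6) over the edges and (8) over the constraints. By Lemma 1, $3q^{65m}N\ge|E|/q$, and so

$$N\ge\frac{\nu^2q^{-353m}}{12q}\ge\nu^{2-354/\rho}.$$

It remains to choose the parameters. Given a large $c$, take the largest $\rho$ for which $192\,q^{r^2}\le c$. Then $\rho=\Theta(\sqrt{\log c})$. Given a large $n$, take the largest $w$ for which $2\nu\le n$.Increasing $w$ by 1 multiplies $\nu$ by a factor independent of $n$, so $\nu\ge n^{1-1/\rho}$ and $N\ge n^{2-356/\rho}$. The dimension is at most $cwr\le c\lg n$. Padding with zero coordinates and adding further points preserves the bound, as noted in Section 2. □

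## 6 Final Comments

The rendezvous dag pays roughly one logarithmic factor for each independent variable. Theorem 4 shows that every program of bounded arity must pay roughly one for every two, and Theorem 7 locates the dimension at which polynomial savings end. Nonlinear constraints change neither conclusion. Some limit on arity is necessary, since the isotonic cone is itself one constraint of arity $n$. For mixed arities $k_i$, the proof of Lemma 5 shows that the lower bounds of Theorem 4 apply to $\sum_i(k_i+1)^2$.

The results concern programs which depend on the points but not on the observed values. They are not lower bounds on running time. An algorithm may inspect the data and generate only the constraints it needs, as in the pruning suggested in [18]. In dimension $\omega(\log n)$, no fixed program of bounded arity and size $n^{2-\Omega(1)}$ can replace this on all point sets.

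Several gaps remain. For fixed $d$, the best exponent of $\log n$ lies between $\lfloor d/2\rfloor-1$ and $d-1$. Theorem 4 says nothing about $d=2$ or 3, and we do not know whether a linear program can beat Stout's $\Omega(n\log n)$ bound for planar embeddings. For $d=c\lg n$, the saving in the exponent of $n$ is only known here to lie between a power of $1/c$ and $O(1/\sqrt{\log c})$.

## Appendix: Programs Can Be Much Smaller than Embeddings

**Proposition 10** *Take $n$ sources and $n$ sinks, and put each source below each sink independently with probability $1/2$. With probability tending to 1, every dag embedding this order has $\Omega(n^2/\log n)$ edges, while a program of arity 1 and size $O(n\log^4n)$ describes it.*

**Proof:** There are $2^{n^2}$ equally likely orders. A dag with at most $s$ edges, where $n\le s\le n^2$, is specified by $O(s\log n)$ bits once isolated auxiliary vertices are removed. This gives the first claim.

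Let $\kappa=\lceil3\lg n\rceil$. Except with probability at most $n^{2\kappa}2^{-\kappa^2}$, any $\kappa$ sources and $\kappa$ sinks span an edge. A random partition of the sources into $\kappa^2$ classes separates the elements of a given set of size less than $\kappa$ with probability at least $1/2$. So there are $O(\kappa\log n)$ partitions such that every such set is separated by one of them.

Write $\Gamma(x)$ for the set of sinks above $x$. For each class $C$ of each partition, put the following sets into a family $\mathcal F$:

- for each sink $b$, the edges from $C$ to $b$;
- for each $x\in C$, the edges from $C\setminus\{x\}$ to $\Gamma(x)$.

Do the same with sources and sinks interchanged. Then $|\mathcal F|=O(n\log^4n)$. The program is

$$z_F\ge0\ \ (F\in\mathcal F),\qquad g(b)-g(a)=\sum_{F\ni(a,b)}z_F\ \ \text{for every edge }(a,b).$$

It admits only isotonic functions. Every isotonic function is a constant plus a nonnegative combination of $\{0,1\}$-valued ones. It therefore suffices to partition the edges cut by a $\{0,1\}$-valued isotonic $g$ into members of $\mathcal F$.

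Let $R$ be the sources where $g=1$ and $Y$ the sinks where $g=0$. They span no edge, so one of them has fewer than $\kappa$ elements, and by symmetry we may assume it is $R$. Choose a partition separating $R$.

For a class $C$ disjoint from $R$, use the sets of the first kind with $b\notin Y$. For a class containing $x\in R$, note that $\Gamma(x)\cap Y=\emptyset$. Use the set of the second kind for $x$, and the sets of the first kind with $b\notin Y\cup\Gamma(x)$. Each cut edge is used exactly once, and no other edge is used. □
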